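\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcounter{example}
\newcounter{remark}
\newenvironment{example}{\refstepcounter{example}\par\medskip\noindent{\sc Example \theexample.}}{\par\medskip}
\newenvironment{remark}{\refstepcounter{remark}\par\medskip\noindent{\sc Remark \theremark.}}{\par\medskip}
\newenvironment{proof}{\par\noindent{\sc Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Beta}{\mathrm{Beta}}

\title{Finite-Sample Power Under Convex Cone Alternatives\\
for Correlated Gaussian Data}
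\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-sample power theory is developed for testing a Gaussian mean
against an arbitrary closed convex cone, when the covariance matrix is
completely unknown and the sample size exceeds the dimension. The null
laws of the usual statistics are mixtures whose weights are the
intrinsic volumes of the cone. It is shown that, at every fixed critical
value and every mean in the cone, (1) the power is bounded below by an
explicit noncentral mixture with the {\em same weights}, with equality
when the cone contains the line through the mean, and (2) the power of a
nontrivial test increases strictly along rays. Both results hold for
Perlman's likelihood ratio test, for the union-intersection test and for
the generalized quasi-score test in the Gaussian growth curve model.
They yield an exactly similar and unbiased test. If the sample size is
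at least a suitable multiple of the dimension, this test is consistent
once the squared Mahalanobis distance is of larger order than the square
root of the statistical dimension of the cone. In the large-sample
limit, the noncentral chi-bar-squared distribution is a stochastic lower
bound for every convex cone. A sharper bound for acute cones determines
the least limiting power for ordered means in a balanced design to
within half a degree of freedom.
\end{abstract}

\noindent{\small {\em AMS subject classifications.} Primary 62H15,
62F30; Secondary 62F03, 60E15.\\
{\em Key words and phrases.} Generalized quasi-score test; Intrinsic
volumes; Likelihood ratio test; Monotone power; Noncentral
chi-bar-squared; Order restricted hypothesis; Unknown covariance.}

\section{Introduction}

Repeated measurements on a subject are correlated in a way that is
seldom known, and the question asked about their means is often
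one-sided: a response grows with the dose, or a treatment helps on every
endpoint. Such hypotheses confine the mean to a convex cone. The null
distributions of the resulting statistics are mixtures of chi-squared or
beta distributions, weighted by the intrinsic volumes of the cone
(Bartholomew, 1961; Kud\^o, 1963; Perlman, 1969; Takemura and Kuriki,
1997). Pilla (2005) carried the chi-squared mixture over to a {\em
generalized quasi-score} (GQS) statistic for correlated data. She
remarked that the limit under local alternatives has no such simple
form, and bounded the limiting power from below by
\begin{equation}\label{pilla}
 1-\Phi(\sqrt c-\delta),
\end{equation}
where $c$ is the critical value and $\delta$ is the standardized
distance from the null. This bound uses only the ray through the true
mean, whereas $c$ grows with the whole cone.

When the covariance is known, or known up to a scalar, the power is
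monotone along rays in the cone (Mukerjee, Robertson and Wright, 1986;
Hu and Wright, 1994). For known covariance, Praestgaard (2012) proved
that the restricted test dominates the unrestricted one, Wei, Wainwright
and Guntuboyina (2019) found its separation radius up to constants, and
Han, Sen and Shen (2022) obtained normal approximations to its power in
high dimension. These arguments use the fact that the data are projected
in the metric of their own covariance. They do not apply when the metric
is estimated. For that case, Perlman (1969) derived the likelihood ratio
test, Tang (1994) treated half-spaces, Wang and McDermott (1998) proposed
a conditional calibration, and Sen and Tsai (1999) studied monotonicity
of the power for the orthant. We know of no earlier result that gives
monotonicity, or a power bound in terms of the null weights, for a
general cone and an arbitrary unknown covariance. Both are established
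here.

\subsection{\em The testing problem}

Let $K\ne\{0\}$ be a closed convex cone in $\R^p$ and let $N>p$. We
observe independent
\begin{equation}\label{model}
 y\sim N_p(\mu,\Sigma),\qquad W\sim\mathrm{Wishart}_p(N-1,\Sigma),
\end{equation}
where $\Sigma$ is positive definite and otherwise unknown. For a sample
of size $N$, $y$ is $\sqrt N$ times the sample mean and $W$ is the
centered matrix of sums of squares and products. The hypotheses are
\[
 \cH_0:\mu=0\qquad\mbox{against}\qquad \cH_1:\mu\in K,\ \mu\neq0 .
\]
Write $\|x\|_\Sigma^2:=x^T\Sigma^{-1}x$ and $\delta:=\|\mu\|_\Sigma$,
and define
\[
 A:=\frac1{1+\|y\|_W^2},\qquad
 B:=\frac1{1+\min_{\theta\in K}\|y-\theta\|_W^2},
 \qquad\mbox{so that}\quad 0<A\le B\le1 .
\]
The GQS test, the likelihood ratio test and the union-intersection test
reject, respectively, when
\begin{equation}\label{tests}
 N(B-A)>c\ \ (0<c<N),\qquad B/A>c\ \ (c>1),\qquad
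 1/A-1/B>c\ \ (c>0).
\end{equation}
Each region has the form $\{A<\tau(B)\}$, with $\tau$ continuous and
increasing and $0<\tau(1)<1$. We call $\Psi(x,z)$ an {\em upward
function} if it is a bounded Borel function on $[0,1]^2$ that is
nondecreasing in $z$. The indicators of the three regions are upward
functions of $(A,B)$, and they are also nonincreasing in $A$.

\subsection{\em Results and plan of the article}

The article makes the following contributions.
\begin{enumerate}
\item Section \ref{sec-null} reduces the GQS statistic in the Gaussian
growth curve model to (\ref{model}), and expresses $A$ and $B$ as
residual sums of squares of two regressions.

\item Section \ref{sec-power} compares the laws of $(A,B)$ at two means
whose difference lies in $K$ (see Theorem \ref{thm-comp}). It follows
that the power of each test in (\ref{tests}) increases strictly along
every ray of $K$, for every $\Sigma$ (see Theorem \ref{thm-mono}).

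\item Our main result is that, at a fixed critical value, the power
against $K$ is at least the power against a linear subspace of random
dimension, the dimension being drawn from the null weights of $K$ (see
Theorem \ref{thm-main}, which also explains the meaning of dimension
zero). The bound holds for every $N>p$ and is attained when $K$ contains
the line through $\mu$.

\item We construct an exactly similar and unbiased test. When $N$ is at
least a suitable multiple of $p$, its detection rate is controlled by
the statistical dimension of $K$ rather than by $p$ (see Theorem
\ref{thm-exact}).

\item Section \ref{sec-local} bounds the limiting local power by a
noncentral chi-bar-squared probability (see Theorem \ref{thm-chibar}).
For acute cones we obtain a bound that is never smaller than
(\ref{pilla}) and equals the size at $\delta=0$ (see Theorem
\ref{thm-acute}), and we apply it to ordered means.
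\end{enumerate}
Section \ref{sec-disc} describes what remains open.

\section{Finite-Sample Properties of the Statistics}\label{sec-null}

This section collects the preliminary facts. They are essentially known,
and short proofs are included because we need them in a particular form.

\subsection{\em Canonical form of the generalized quasi-score statistic}

Let $Y_1,\ldots,Y_N$ be independent $N_n(X\gamma,\Omega)$ vectors, where
$X$ has full column rank and $\Omega$ is an arbitrary positive definite
matrix. With the identity link and a constant variance function, the
extended score of Qu, Lindsay and Li (2000) stacks the vectors
$X^TM_l(Y_i-X\gamma)$ for basis matrices $M_1=I,M_2,\ldots,M_s$. After
redundant coordinates are deleted it is $g_i(\gamma)=F^T(Y_i-X\gamma)$,
where $F$ is $n\times m$ of rank $m$ and its column space contains that
of $X$. Assume $N>m$. Let $\cV$ be a linear space and $\fC\subset\cV^\perp$
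a nonzero closed convex cone. The GQS statistic of Pilla (2005) is
\[
 S_N:=\min_{\gamma\in\cV}Q_N(\gamma)-\min_{\gamma\in\cV\oplus\fC}Q_N(\gamma),
 \qquad
 Q_N:=\Big(\sum_i g_i\Big)^T\Big(\sum_i g_ig_i^T\Big)^{-1}\Big(\sum_i g_i\Big).
\]

\begin{proposition}\label{prop-gqs}
Put $D:=F^TX$ and $p:=m-\dim\cV$, and let the columns of $L$ be a basis
of $(D\cV)^\perp$. Form $y$ and $W$ from the vectors $L^TF^TY_i$, and let
$K:=L^TD\fC$. Then {\rm(\ref{model})} holds with
$\mu=\sqrt N L^TD\gamma$, and $S_N=N(B-A)$.
\end{proposition}

\begin{proof}
The centered matrix $W_0$ of sums of squares and products of the
$g_i(\gamma)$ does not depend on $\gamma$. By the Sherman--Morrison
formula, $Q_N=NT/(1+T)$ with $T=N\|\bar g(\gamma)\|^2_{W_0}$. For any
$x\in\R^m$ we have
$\min_{v\in D\cV}\|x-v\|_{W_0}^2=\|L^Tx\|^2_{L^TW_0L}$. The two minima of
$Q_N$ are therefore $N(1-A)$ and $N(1-B)$. The kernel of $L^TD$ is $\cV$,
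so $K$ is closed and nonzero.
\end{proof}

Thus nuisance parameters and overidentifying equations enter only
through $p$ and $K$. The latter may have empty interior.

\subsection{\em Two regressions}

The pair $(A,B)$ is unchanged when $(y,W,K)$ is replaced by
$(Ty,TWT^T,TK)$ for an invertible $T$. In all proofs we therefore take
$\Sigma=I$, and the geometry of $K$ always refers to the inner product
defined by $\Sigma^{-1}$.

Let $G$ be an $N\times p$ matrix with independent rows. Its first row is
$y^T$, and the others are centered Gaussian vectors whose matrix of sums
of squares and products is $W$. Such a $G$ is obtained from a sample by
an orthogonal transformation of the subjects. Let $e$ be the first unit
vector of $\R^N$, so that $\E G=e\mu^T$, and let
$K^\circ:=\{\lambda:\lambda^T\theta\le0\mbox{ for all }\theta\in K\}$ be
the polar cone. The first identity below is the regression form of
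Hotelling's statistic; see Eaton and Efron (1970) and Britten-Jones
(1999).

\begin{lemma}\label{lem-reg}
Almost surely,
\begin{equation}\label{reg}
 A=\min_{\lambda\in\R^p}\|e-G\lambda\|^2,\qquad
 B=\min_{\lambda\in K^\circ}\|e-G\lambda\|^2 .
\end{equation}
On the set of matrices of rank $p$ the minimizers $\lambda_0,\lambda_1$
are unique and continuous. The residuals $\epsilon_j:=e-G\lambda_j$
satisfy
\begin{equation}\label{orth}
 G^T\epsilon_0=0,\qquad e^T\epsilon_0=\epsilon_1^T\epsilon_0=A,\qquad
 e^T\epsilon_1=B,\qquad \|G\lambda_j\|\le1 .
\end{equation}
On this set the two minima are continuously differentiable in $G$, with
gradients $-2\epsilon_0\lambda_0^T$ and $-2\epsilon_1\lambda_1^T$.
\end{lemma}

\begin{proof}
We have $\|e-G\lambda\|^2=(1-y^T\lambda)^2+\lambda^TW\lambda$. Its
minimum over the ray through $\lambda\ne0$ is
$\{1+(y^T\lambda)_+^2/\lambda^TW\lambda\}^{-1}$. By Moreau's
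decomposition, the supremum of $(y^T\lambda)_+^2/\lambda^TW\lambda$ over
$K^\circ\setminus\{0\}$ equals $\min_{\theta\in K}\|y-\theta\|_W^2$, an
empty supremum being zero. This gives the second identity, and the first
is the case $K=\{0\}$. The vector $G\lambda_j$ is the projection of $e$
on a convex cone, so $\epsilon_j\perp G\lambda_j$. Together with the
normal equations this gives (\ref{orth}). Uniqueness and continuity
follow from strong convexity in $\lambda$, and the gradients follow from
the envelope theorem.
\end{proof}

\subsection{\em Null distribution and reference laws}

The {\em intrinsic volumes} $v_0(K),\ldots,v_p(K)$ are the unique weights
for which $\|\mathcal P_KZ\|^2\sim\sum_kv_k\chi_k^2$, where
$Z\sim N_p(0,I)$ and $\mathcal P_K$ is the projection on $K$. They are
nonnegative and sum to one. For a polyhedral cone,
\begin{equation}\label{faces}
 v_k(K)=\sum_{\dim F=k}\omega(F)\,\omega(F^*),\qquad
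 F^*:=K^\circ\cap F^\perp .
\end{equation}
Here $F$ runs over the faces of $K$, $\omega(F)$ is the fraction of the
unit sphere of ${\rm span}\,F$ that lies in $F$, and $\omega(\{0\})=1$;
see Amelunxen, Lotz, McCoy and Tropp (2014). The {\em statistical
dimension} is $\Delta:=\sum_kkv_k$.

As usual, $\chi^2_k(\delta^2)$ denotes a $\chi^2_{k+2J}$ variable with
$J$ Poisson of mean $\delta^2/2$. This includes $k=0$ (Siegel, 1979). A
beta law whose second parameter is zero is the point mass at one. For
$k=0,\ldots,p$ define the {\em reference law} $\Pi_{k,\delta}$ of a pair
$(A^*,B^*)$ by
\begin{equation}\label{ref}
 B^*\sim\Beta\Big(\frac{N-p+k}2,\frac{p-k}2\Big),\qquad
 \frac{B^*}{A^*}-1\ \Big|\ B^*\ \sim\
 \frac{\chi^2_k(\delta^2B^*)}{\chi^2_{N-p}},
\end{equation}
with independent numerator and denominator. For $k\ge1$ this is the law
of $(A,B)$ when $K$ is a $k$-dimensional subspace containing $\mu$ (Rao,
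1949). We write $\Pi_{k,\delta}\Psi$ for the expectation of
$\Psi(A^*,B^*)$.

The next lemma is the joint form of null laws due to Perlman (1969) and
Silvapulle (1995).

\begin{lemma}\label{lem-null}
If $\mu=0$, the law of $(A,B)$ is $\sum_kv_k(K)\,\Pi_{k,0}$.
\end{lemma}

\begin{proof}
Suppose first that $K$ is polyhedral. Fix a face $F$ of dimension $k$.
Let $\tilde\lambda$ minimize $\|e-G\lambda\|$ over $F^\perp$, and let
$\tilde\epsilon$ be the residual. The law of $G$ is invariant under
rotations of $\R^N$. Hence
$(1-\|\tilde\epsilon\|^2,\|\tilde\epsilon\|^2-A,A)$ is Dirichlet with
parameters $(p-k,k,N-p)/2$, which means that
$(A,\|\tilde\epsilon\|^2)\sim\Pi_{k,0}$.

By the optimality conditions, $\lambda_1$ lies in the relative interior
of $F^*$ if and only if $\tilde\lambda$ does and
$G^T\tilde\epsilon\in F$. On this event $B=\|\tilde\epsilon\|^2$. Now
multiply $G$ on the right by independent uniform orthogonal maps of
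${\rm span}\,F$ and of $F^\perp$. The law of $G$ and the values of $A$
and $\tilde\epsilon$ are unchanged. The vectors
$G^T\tilde\epsilon\in{\rm span}\,F$ and $\tilde\lambda\in F^\perp$ are
rotated independently, and each is almost surely nonzero unless its
space is trivial. So the event has conditional probability
$\omega(F)\omega(F^*)$ given $(A,\|\tilde\epsilon\|^2)$. The relative
interiors of the $F^*$ partition $K^\circ$. Summing over $F$ and using
(\ref{faces}) proves the claim.

In general, take increasing polyhedral cones $C_j$ whose union is dense
in $K^\circ$, and put $K_j:=C_j^\circ$. By (\ref{reg}) the corresponding
$B_j$ decrease to $B$. Also
$\|\mathcal P_{K_j}Z\|={\rm dist}(Z,C_j)\to\|\mathcal P_KZ\|$. Since the
laws $\chi_0^2,\ldots,\chi^2_p$ are linearly independent,
$v_k(K_j)\to v_k(K)$.
\end{proof}

\section{Power Under Convex Cone Alternatives with Unknown Covariance}
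\label{sec-power}

Moving the mean into the cone has two effects. It decreases $A$, in a
way that does not involve $K$, and it increases $B$. We describe the
first effect by a Markov process and then show that the second can only
help.

\subsection{\em An exact formula for the derivative of the power}

Put $b:=(N-p)/2>0$. For functions on $[0,1]^2$ define
\[
 \cT\Psi(x,z):=\int_0^1\Psi(sx,z)\,b\,s^{b-1}\,ds,\qquad
 \cL\Psi(x,z):=x\,\{\cT\Psi(x,z)-\Psi(x,z)\}.
\]
The operator $\cL$ generates a Markov process in which, at rate $x$, the
first coordinate is multiplied by an independent $\Beta(b,1)$ variable.
The second coordinate never moves. Since $\cL$ is bounded both on the
bounded Borel functions and on $C^1([0,1]^2)$, its semigroup
$P_t:=e^{t\cL}$, $t\ge0$, acts on both spaces. Each $P_t$ is a Markov
kernel acting on the first coordinate alone, so it maps upward functions
to upward functions. Subscripts 1 and 2 on a function denote partial
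derivatives, and functions under an expectation are evaluated at
$(A,B)$.

\begin{lemma}\label{lem-id}
Let $\Sigma=I$ and $\Psi\in C^1([0,1]^2)$. For all $\mu,v\in\R^p$,
\begin{equation}\label{id}
 \frac{d}{ds}\,\E_{\mu+sv}\Psi\,\Big|_{s=0}
 =(\mu^Tv)\,\E_\mu\cL\Psi
 +2\,\E_\mu\big[(-v^T\lambda_1)\{A\,\cT\Psi_2+(B-A)\Psi_2\}\big].
\end{equation}
\end{lemma}

\begin{proof}
By linearity in $v$ and a rotation, we may take $v$ to be the first unit
vector. Let $g\sim N_N(\mu_1e,I)$ be the first column of $G$, and
condition on the other columns. Let $M$ be the projection on the
orthogonal complement of their span. Almost surely $M$ has rank
$N-p+1\geq 2$. Put $a:=v^T\lambda_0$ and $\ell:=-v^T\lambda_1$. By Lemma
\ref{lem-reg}, on $\{Mg\ne0\}$,
\begin{equation}\label{grad}
 \nabla_gA=-2a\,\epsilon_0,\qquad \nabla_gB=2\ell\,\epsilon_1 .
\end{equation}
Moreover $\epsilon_0=Me-aMg$ with $a=e^TMg/\|Mg\|^2$. The function $a$ is
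homogeneous of degree $-1$ in $Mg$, so $(Mg)^T\nabla_ga=-a$ and
\begin{equation}\label{div}
 {\rm div}_g\,\epsilon_0=-(N-p+1)a+a=-2ba .
\end{equation}

We shall twice use Gaussian integration by parts (Stein, 1981),
\[
 \E[(g-\mu_1e)^T\xi(g)]=\E[{\rm div}_g\,\xi(g)].
\]
The fields $\xi$ below are bounded, and they are continuously
differentiable off the subspace $\{Mg=0\}$. This subspace has codimension
at least two, so it misses almost every line parallel to a coordinate
axis. From $\|MG\lambda_j\|\le1$ we get $|a|,|\ell|\le1/\|Mg\|$, and the
derivative of $\epsilon_0$ has norm at most $2/\|Mg\|$. Finally
$\E\|Mg\|^{-1}\le\E(\chi^2_2)^{-1/2}<\infty$. The formula is therefore
valid for these fields.

Take first $\xi=\Psi(A,B)\,e$. The left side of (\ref{id}) is
$\E[(g-\mu_1e)^Te\,\Psi]$. By (\ref{grad}) and (\ref{orth}) it equals
\begin{equation}\label{first}
 \E[e^T\nabla_g\Psi]=-2\,\E[aA\Psi_1]+2\,\E[\ell B\Psi_2].
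\end{equation}
The first term on the right has no definite sign. To remove it, take
$\xi=h(A,B)\,\epsilon_0$ with $h:=\cT\Psi-\Psi$. By (\ref{orth}),
$(g-\mu_1e)^T\epsilon_0=-\mu_1A$. By (\ref{orth}), (\ref{grad}) and
(\ref{div}),
\[
 {\rm div}_g(h\epsilon_0)=-2a\,(bh+Ah_1)+2\ell A\,h_2 .
\]
An integration by parts in $s$ gives $x(\cT\Psi)_1=b(\Psi-\cT\Psi)=-bh$,
so that $bh+xh_1=-x\Psi_1$. Hence
\[
 -2\,\E[aA\Psi_1]=\mu_1\E[Ah]+2\,\E[\ell A\,h_2].
\]
Substitute this in (\ref{first}), and use $xh=\cL\Psi$ and
$h_2=\cT\Psi_2-\Psi_2$.
\end{proof}

If $v\in K$, then $-v^T\lambda_1\ge0$ because $\lambda_1\in K^\circ$.
Since also $B\ge A$, the last term of (\ref{id}) is nonnegative for every
smooth upward $\Psi$.

\subsection{\em Comparison of two alternatives and monotonicity}

\begin{theorem}\label{thm-comp}
Assume {\rm(\ref{model})}. Let $\mu,\mu'\in\R^p$ satisfy $\mu'-\mu\in K$
and $t:=(\|\mu'\|_\Sigma^2-\|\mu\|_\Sigma^2)/2\ge0$. Then, for every
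upward function $\Psi$,
\begin{equation}\label{comp}
 \E_{\mu'}\Psi(A,B)\ \ge\ \E_\mu(P_t\Psi)(A,B).
\end{equation}
Equality holds if $\mu-\mu'\in K$ as well.
\end{theorem}

\begin{proof}
Suppose first that $\Psi\in C^1$. For $0\le s\le1$ put $v:=\mu'-\mu$,
$\mu_s:=\mu+sv$ and $t(s):=(\|\mu'\|^2-\|\mu_s\|^2)/2$. Convexity of the
norm gives $t(s)\ge0$. Hence $\Psi^s:=P_{t(s)}\Psi$ is a $C^1$ upward
function. Let $\varphi(s):=\E_{\mu_s}\Psi^s$. The derivative of $\Psi^s$
in $s$ is $-(\mu_s^Tv)\,\cL\Psi^s$, which cancels the first term of
(\ref{id}). Therefore
\begin{equation}\label{rem}
 \varphi'(s)=2\,\E_{\mu_s}\big[(-v^T\lambda_1)
 \{A\,\cT\Psi^s_2+(B-A)\Psi^s_2\}\big]\ \ge\ 0 .
\end{equation}
The inequality $\varphi(1)\ge\varphi(0)$ is (\ref{comp}). If $-v\in K$
also, then $v^T\lambda_1=0$ and $\varphi$ is constant.

The two sides of (\ref{comp}) are integrals of $\Psi$ against two
probability measures. Apply the smooth case to $f_1(x)f_2(z)$, with
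$f_1\ge0$ and $f_2$ nondecreasing. The choices $f_2=\pm1$ show that the
measures have the same first marginal. A countable family of $f_2$
approximating indicators of half-lines shows that their conditional laws
given $x$ are stochastically ordered for almost every $x$. This yields
(\ref{comp}) for all upward $\Psi$. In the equality case the two measures
coincide.
\end{proof}

\begin{theorem}\label{thm-mono}
Assume {\rm(\ref{model})}, and let $\Psi$ be an upward function that is
nonincreasing in its first argument. If $\mu'-\mu\in K$ and
$\|\mu'\|_\Sigma\ge\|\mu\|_\Sigma$, then $\E_{\mu'}\Psi\ge\E_\mu\Psi$. For
the three tests in {\rm(\ref{tests})} the inequality is strict when
$\|\mu'\|_\Sigma>\|\mu\|_\Sigma$. In particular, for every $\Sigma$ and
every nonzero $u\in K$, their power at $su$ is strictly increasing in
$s\ge0$.
\end{theorem}

\begin{proof}
The Markov process only decreases the first coordinate, so
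$P_t\Psi\ge\Psi$, and Theorem \ref{thm-comp} applies. For a region
$\{A<\tau(B)\}$ in (\ref{tests}), the event $\{0<\tau(B)<A\}$ has positive
probability, because $A$ and $B$ are close to one when $y$ is small. From
any such point the process enters the region by time $t>0$ with positive
probability.
\end{proof}

\subsection{\em Bounds for the power in terms of intrinsic volumes}

For $\mu\in K$ let $K_\mu$ be the tangent cone of $K$ at $\mu$, that is,
the closure of $K+\R\mu$.

\begin{theorem}\label{thm-main}
Assume {\rm(\ref{model})} with $\mu\in K$, and let
$\delta=\|\mu\|_\Sigma$. For every upward function $\Psi$, and in
particular for the three tests in {\rm(\ref{tests})},
\begin{equation}\label{main}
 \sum_{k=0}^pv_k(K)\,\Pi_{k,\delta}\Psi\ \le\ \E_\mu\Psi(A,B)\ \le\
 \sum_{k=0}^pv_k(K_\mu)\,\Pi_{k,\delta}\Psi .
\end{equation}
If $-\mu\in K$, both inequalities are equalities. Otherwise the first is
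strict for $\Psi(x,z)=z$, so the law of $(A,B)$ is not
$\sum_kv_k(K)\Pi_{k,\delta}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm-comp} to the means $0$ and $\mu$. By Lemma
\ref{lem-null}, the lower bound follows once we show that the process
started from $\Pi_{k,0}$ has law $\Pi_{k,\delta}$ at time $\delta^2/2$.

Condition on the second coordinate $z\in(0,1]$, which does not move. Let
$\rho_k$ be the law of $zU$ with $U\sim\Beta(b,k/2)$. This is the
conditional law of $A^*$ under $\Pi_{k,0}$. Its moments are
$m_k(j)=z^j(b)_j/(b+k/2)_j$, in rising factorial notation. Since
$\cL x^j=-jx^{j+1}/(b+j)$,
\[
 \int\cL x^j\,d\rho_k=-\frac{zj}{b+k/2+j}\,m_k(j)
 =z\{m_{k+2}(j)-m_k(j)\}.
\]
Thus $\rho_k\cL=z(\rho_{k+2}-\rho_k)$ as signed measures on $[0,1]$.
Exponentiating,
\[
 \rho_kP_t=\sum_{j\ge0}e^{-tz}\frac{(tz)^j}{j!}\,\rho_{k+2j}.
\]
At $t=\delta^2/2$ this is the conditional law in (\ref{ref}).

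The equality case comes from Theorem \ref{thm-comp}. It applies to the
cone $K_\mu$, which contains $\pm\mu$. Replacing $K$ by $K_\mu$ leaves
$A$ unchanged and does not decrease $B$. This gives the upper bound.

If $-\mu\notin K$, some $\lambda\in K^\circ$ has $\mu^T\lambda<0$. A
matrix $G$ of rank $p$ with $G\lambda=e$ has $\lambda_1=\lambda$. By
continuity, $\mu^T\lambda_1<0$ on a nonempty open set. For $\Psi(x,z)=z$
the derivative (\ref{rem}) is then
$2\E_{s\mu}[(-\mu^T\lambda_1)B]>0$.
\end{proof}

The lower bound involves only $N$, $p$, $\delta$ and the weights of the
null distribution. It does not involve the direction of $\mu$, and at
$\delta=0$ it is the exact null rejection probability. For the likelihood
ratio test it reads
\[
 \P_\mu(B/A>c)\ \ge\ \sum_{k=0}^pv_k(K)\,
 \P\Big\{\frac{\chi^2_k(\delta^2B^*_k)}{\chi^2_{N-p}}>c-1\Big\},
\]
where $B_k^*$ has the beta law in (\ref{ref}). Estimating the covariance
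thus multiplies the noncentrality in the bound by a factor of mean
$1-(p-k)/N$.

\begin{remark}
In finite samples a restriction need not increase the power. Let
$u\ne0$ be a boundary point of $K$, so that $K_u\ne\R^p$, and let
$\mu=su$ with $s>0$. Then $N(B-A)\le NB'$, where $B'$ is computed from
$K_u$. The law of $B'$ does not depend on $s$, and by Lemma
\ref{lem-null} it charges every neighborhood of zero. So, for fixed $N$
and $c>0$, the power of the GQS test stays below a constant less than one
as $s\to\infty$. The power of Hotelling's test tends to one.
\end{remark}

\subsection{\em An exactly similar and unbiased test}

The weights depend on $\Sigma$, so a fixed critical value does not in
general give exact size. The rank device of Barnard (1963) overcomes
this while preserving monotonicity. Take $R+1$ disjoint blocks of rows of
$G$, each of size $n_0>p$, with block $0$ beginning with $y^T$. In each
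block treat the first row as $y^T$, form $W$ from the remaining rows, and
compute $\Lambda_i:=B/A$ for $i=0,\ldots,R$. For $1\le j\le R$, reject
$\cH_0$ if $\Lambda_0$ is among the $j$ largest values, breaking ties at
random.

\begin{theorem}\label{thm-exact}
Assume {\rm(\ref{model})} and $N\ge(R+1)n_0$.
\begin{enumerate}
\item[(a)] For every $\Sigma$ the test has size exactly $j/(R+1)$, and
its power is nondecreasing along each ray of $K$. In particular it is
unbiased.
\item[(b)] Fix $p,K,\Sigma,\mu$. If $n_0,R\to\infty$ and
$j/(R+1)\to\alpha\in(0,1-v_0)$, its power tends to that of the level
$\alpha$ likelihood ratio test with $\Sigma$ known.
\item[(c)] Fix $R$ and $j$, and let $p,K,\Sigma$ and $\mu\in K$ vary
arbitrarily, subject to $n_0\ge2p$. If $\delta^2/\sqrt\Delta\to\infty$,
its power tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under $\cH_0$ the blocks are independent and identically distributed.
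In general the law of blocks $1,\ldots,R$ does not depend on $\mu$. Given
these blocks, the rejection probability is a nondecreasing function of
$\Lambda_0$. Apply Theorem \ref{thm-mono} with $n_0$ in place of $N$.

(b) In each block $W/n_0\to I$ in probability. Hence $n_0(\Lambda_0-1)$
converges in law to $\|\mathcal P_K(Z+\mu)\|^2$, and $n_0(\Lambda_1-1)$
to $\|\mathcal P_KZ\|^2$. The latter distribution function is continuous
and strictly increasing on $(0,\infty)$, so the empirical critical value
converges to its upper $\alpha$ point. The former law has no atom there.

(c) Put $\nu:=n_0-p$. Then $1/2\le\Delta\le p\le\nu$, the first
inequality holding because $K$ contains a ray. By Lemma \ref{lem-null},
$\nu(\Lambda_i-1)$ is distributed as $X_0\,\nu/\chi_\nu^2$ for $i\ge1$,
where $X_0\sim\|\mathcal P_KZ\|^2$. The gradient of
$\|\mathcal P_Kx\|^2$ is $2\mathcal P_Kx$, so the Gaussian Poincar\'e
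inequality gives ${\rm var}(X_0)\le4\Delta$. Also
$\nu/\chi_\nu^2=1+O_P(\nu^{-1/2})$, uniformly in $\nu\ge1$. Therefore
\[
 X_0\,\nu/\chi_\nu^2=\Delta+O_P(\sqrt\Delta).
\]
By Theorem \ref{thm-main}, $\nu(\Lambda_0-1)$ is stochastically at least
$(X_0+X_1)\,\nu/\chi^2_\nu$, where $X_1\sim\chi_0^2(\delta^2B^*)$ given
$B^*$. For every $k$, $B^*$ is stochastically at least
$\Beta(\nu/2,\nu/2)$, so $1/B^*=O_P(1)$. It follows that
$X_1/\sqrt\Delta\to\infty$ in probability, while
$\chi^2_\nu/\nu=O_P(1)$. Hence $\Lambda_0$ is the largest value with
probability tending to one.
\end{proof}

The condition in (c) is the bound that Wei, Wainwright and Guntuboyina
(2019) give for a general cone with {\em known} covariance, when only its
Gaussian width is used. For ordered means with exchangeable correlation,
$\Delta\sim\log p$. Then $\delta^2\gg\sqrt{\log p}$ suffices, although
the test does not know the correlation structure. Hotelling's test needs
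$\delta^2\gg\sqrt p$.

\section{Power Under Local Alternatives}\label{sec-local}

For a fixed number of parameters, and without normality of the data, the
GQS statistic under local alternatives converges in law to
\[
 S:=\|\mathcal P_KX\|^2,\qquad X\sim N_p(\mu,I),\quad\mu\in K,\quad
 \delta=\|\mu\| ,
\]
under the conditions of Pilla (2005, Sections 3 and 5). Whenever this
convergence holds and the estimated critical value tends in probability
to $c>0$, the limiting power is $\P(S>c)$. The results of this section
are exact statements about $S$.

\subsection{\em The noncentral chi-bar-squared bound}

\begin{theorem}\label{thm-chibar}
For every closed convex cone $K$, every $\mu\in K$ and every $c\ge0$,
\begin{equation}\label{chibar}
 \sum_kv_k(K)\,\P\{\chi^2_k(\delta^2)>c\}\ \le\ \P(S>c)\ \le\
 \sum_kv_k(K_\mu)\,\P\{\chi^2_k(\delta^2)>c\},
\end{equation}
with equality if $-\mu\in K$. The same holds for the statistic
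$S/(\|X\|^2-S+\chi^2_\nu)$ used when a scale factor is unknown, where
$\chi^2_\nu$ is independent of $X$ and $\nu\ge1$. In that case
$\chi_k^2(\delta^2)$ is replaced by
$\chi^2_k(\delta^2)/\chi^2_{p-k+\nu}$.
\end{theorem}

\begin{proof}
Let $N\to\infty$ in (\ref{model}) with $\mu$ and $p$ fixed. The pair
$(N(1-A),N(1-B))$ converges in law to $(\|X\|^2,\|X\|^2-S)$. Under
$\Pi_{k,\delta}$ it converges to $(U_1+U_2,U_2)$, with independent
$U_1\sim\chi_k^2(\delta^2)$ and $U_2\sim\chi^2_{p-k}$. So (\ref{main})
passes to the limit for bounded continuous functions of this pair that
are nonincreasing in the second argument. The last paragraph of the proof
of Theorem \ref{thm-comp} extends it to bounded Borel functions of the
same kind. Both rejection probabilities are expectations of such
functions, the second after averaging over $\chi^2_\nu$.
\end{proof}

\subsection{\em A sharper bound for acute cones}

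The bound (\ref{chibar}) is not always larger than (\ref{pilla}), which
is exact for a ray. For acute cones one bound improves on both. We use
the conic Crofton formula (Schneider and Weil, 2008, Section 6.5): if $K$
is not a subspace, then
\[
 \eta_k:=2(v_{k+1}+v_{k+3}+\cdots)
\]
is the probability that $K$ meets a uniformly random subspace of
codimension $k$ at a nonzero point. Hence
$1=\eta_0\ge\eta_1\ge\cdots\ge\eta_p=0$. The numbers
$w_k:=\eta_k-\eta_{k+1}$, $0\le k<p$, are therefore probabilities summing
to one, and $v_k=(w_{k-1}+w_k)/2$ with $w_{-1}=w_p=0$. With $Z_1$ a
standard normal variable, independent of the chi-squared variables, this
says that
\begin{equation}\label{half}
 \|\mathcal P_KZ\|^2\ \sim\ (Z_1)_+^2+\textstyle\sum_kw_k\chi^2_k ,
\end{equation}
the sum denoting a mixture.

\begin{lemma}\label{lem-coup}
For $\delta>0$ there are variables $Z_1\sim N(0,1)$,
$Z_1'\sim N(\delta,1)$ and $\zeta\ge0$, with $\zeta$ independent of
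$Z_1$, such that $Z_1'\ge Z_1$ and $(Z_1')_+^2=(Z_1)_+^2+\zeta$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density. Put
$f_j(x):=\sum_{i\ge j}(-1)^{i-j}x^i/i!$. Then $f_0(x)=e^{-x}$ and
$f_j+f_{j+1}=x^j/j!$. Also $f_j(x)\ge0$ for $x\ge0$, by Taylor's theorem
applied to $e^{-x}$. Define
\[
 q_j:=2e^{-\delta^2/2}\int_0^\infty f_j(\delta t)\,\phi(t)\,dt\ \ge\ 0 .
\]
Then $q_0/2=\Phi(-\delta)$. On $t>0$ we have
$\phi(t-\delta)=e^{-\delta^2/2}\sum_j(\delta t)^j\phi(t)/j!$. The $j$th
term is a multiple of the $\chi_{j+1}$ density, and its mass is
$(q_j+q_{j+1})/2$. It follows that $\sum_jq_j=1$. It also follows that,
if $\zeta\sim\sum_jq_j\chi^2_j$ is independent of $Z_1$, then
$(Z_1)_+^2+\zeta$ has the law of $(Z_1+\delta)_+^2$.

Where $(Z_1)_+^2+\zeta>0$, let $Z_1'$ be its square root. On the
remaining event, $Z_1$ has the $N(0,1)$ law conditioned to be
nonpositive. There, let $Z_1'$ be the quantile transform of $Z_1$ to the
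$N(\delta,1)$ law conditioned to be nonpositive. The ratio of these two
densities is increasing, so $Z_1'\ge Z_1$.
\end{proof}

\begin{theorem}\label{thm-acute}
Let $K$ be a closed convex cone and let $\mu\in K$ be nonzero, with
$\mu^T\theta\ge0$ for all $\theta\in K$. Let $K'$ be the closure of the
orthogonal projection of $K$ on $\mu^\perp$. Then, for all $c\ge0$,
\begin{equation}\label{acute}
 \sum_kw_k\,\P\{(Z_1+\delta)_+^2+\chi^2_k>c\}\ \le\ \P(S>c)\ \le\
 \sum_kv_k(K')\,\P\{(Z_1+\delta)_+^2+\chi^2_k>c\}.
\end{equation}
Both are equalities if $K=\R_+\mu\oplus K'$. The lower bound is at least
{\rm(\ref{pilla})} and at least the lower bound in {\rm(\ref{chibar})}.
\end{theorem}

\begin{proof}
Put $u:=\mu/\delta$ and write $x=tu+x'$ with $x'\perp u$. The derivative
of $\|\mathcal P_Kx\|^2$ in $t$ is $2u^T\mathcal P_Kx$. This is
nonnegative by hypothesis. It is also at least $2t$, because
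$x-\mathcal P_Kx\in K^\circ$ and $u\in K$. Hence
$\|\mathcal P_K(tu+x')\|^2-t_+^2$ is nondecreasing in $t$. Take the
variables of Lemma \ref{lem-coup} and an independent standard Gaussian
vector $X'$ in $u^\perp$. Then
\[
 \|\mathcal P_K(Z_1'u+X')\|^2\ \ge\ \|\mathcal P_K(Z_1u+X')\|^2+\zeta .
\]
The left side has the law of $S$. The two terms on the right are
independent. By (\ref{half}) and Lemma \ref{lem-coup}, their sum has the
law of $(Z_1+\delta)^2_++\sum_kw_k\chi_k^2$. This is the lower bound.

The upper bound holds because $K\subset\R_+u\oplus K'$. If the two cones
are equal, then $w_k=v_k(K')$. Dropping $\chi_k^2$ from the lower bound
gives (\ref{pilla}). Applying Theorem \ref{thm-chibar} to each cone
$\R_+u\oplus\R^k$ and averaging with the weights $w_k$ gives the last
comparison.
\end{proof}

\begin{example} (Ordered means in a balanced design).
For $q\ge2$ groups the limiting cone is
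$K=\{\theta_1\ge\cdots\ge\theta_q,\ \sum\theta_i=0\}$. Any two of its
vectors have a nonnegative inner product, by Chebyshev's sum inequality.
Its weights are the probabilities of $I_2+\cdots+I_q$, where the $I_i$
are independent Bernoulli variables with $\P(I_i=1)=1/i$ (Robertson,
Wright and Dykstra, 1988, Section 2.4). Hence the $w_k$ are the
probabilities of $I_3+\cdots+I_q$.

Bartholomew (1961) conjectured that, for given $\delta$, the power is
least when $\mu$ is proportional to $(q-1,-1,\ldots,-1)$. For that
direction, $K'$ is the order cone of the last $q-1$ groups. With
independent standard normal $Z_i$, Theorem \ref{thm-acute} gives
\[
 \P\Big\{(Z_1+\delta)_+^2+\sum_{i=3}^qI_iZ_i^2>c\Big\}
 \le\min_{\mu\in K,\ \|\mu\|=\delta}\P(S>c)\le
 \P\Big\{(Z_1+\delta)_+^2+\sum_{i=2}^{q-1}I_iZ_i^2>c\Big\}.
\]
The power at Bartholomew's configuration lies between the same two
bounds. They differ only in that $I_q$ is replaced by $I_2$, which adds
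one degree of freedom with probability $1/2-1/q$. So the conjecture is
correct to within half a degree of freedom, for all $q$, $\delta$ and
$c$. Table \ref{tab} treats the three-group example of Pilla (2005).
\end{example}

\begin{table}[htp]
\caption{Lower bounds for the limiting power with three ordered groups
at level $0.05$, where $c=3.820$ and $(w_0,w_1)=(2/3,1/3)$.}
\label{tab}
\medskip
\centerline{\begin{tabular}{|l|cccc|}\hline
 $\delta$ & 0 & 1 & 2 & 3\\ \hline
 Bound (\ref{pilla}) & 0.025 & 0.170 & 0.518 & 0.852\\
 Bound (\ref{acute}) & 0.050 & 0.207 & 0.553 & 0.867\\ \hline
\end{tabular}}
\end{table}

\section{Discussion}\label{sec-disc}

The weights that calibrate a test against a convex cone also guarantee
its power. For Gaussian data with an arbitrary unknown covariance, and at
any fixed critical value, replacing each component of the null mixture by
its noncentral version gives a lower bound at every alternative in the
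cone. A sample size computed from this bound, for an assumed covariance,
is therefore sufficient whatever the direction of the effect. The proof
rests on the identity (\ref{id}), in which the cone enters through a
single term of known sign.

Three limitations should be stated. First, the finite-sample results
assume Gaussian subjects with a common design and a common covariance.
For other correlated data only the limiting statements of Section
\ref{sec-local} apply. Second, the critical value must be fixed, or
independent of the statistic as in Theorem \ref{thm-exact}. We have not
proved finite-sample unbiasedness when the weights are estimated from the
same matrix that defines the statistic, as in Wang and McDermott (1998).
Third, Theorem \ref{thm-acute} brackets the least power for ordered means
but does not settle Bartholomew's conjecture exactly.

\section*{References}
\begingroup
\small
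\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on
the edge: phase transitions in convex programs with random data. {\em
Inf. Inference} {\bf 3}, 224--294.

Barnard, G. A. (1963). Discussion of a paper by M. S. Bartlett. {\em J.
Roy. Statist. Soc. B} {\bf 25}, 294.

Bartholomew, D. J. (1961). A test of homogeneity of means under
restricted alternatives. {\em J. Roy. Statist. Soc. B} {\bf 23},
239--281.

Britten-Jones, M. (1999). The sampling error in estimates of
mean-variance efficient portfolio weights. {\em J. Finance} {\bf 54},
655--671.

Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry
conditions. {\em J. Amer. Statist. Assoc.} {\bf 65}, 702--711.

Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of
likelihood ratio tests in the Gaussian sequence model under convex
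constraints. {\em Ann. Statist.} {\bf 50}, 376--406.

Hu, X. and Wright, F. T. (1994). Monotonicity properties of the power
functions of likelihood ratio tests for normal mean hypotheses
constrained by a linear space and a cone. {\em Ann. Statist.} {\bf 22},
1547--1554.

Kud\^o, A. (1963). A multivariate analogue of the one-sided test. {\em
Biometrika} {\bf 50}, 403--418.

Mukerjee, H., Robertson, T. and Wright, F. T. (1986). A probability
inequality for elliptically contoured densities with applications in
order restricted inference. {\em Ann. Statist.} {\bf 14}, 1544--1554.

Perlman, M. D. (1969). One-sided testing problems in multivariate
analysis. {\em Ann. Math. Statist.} {\bf 40}, 549--567.

Pilla, R. S. (2005). Inference under convex cone alternatives for
correlated data. arXiv:math/0506522.

Praestgaard, J. (2012). A note on the power superiority of the restricted
likelihood ratio test. {\em J. Multivariate Anal.} {\bf 104}, 1--15.

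Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised
estimating equations using quadratic inference functions. {\em
Biometrika} {\bf 87}, 823--836.

Rao, C. R. (1949). On some problems arising out of discrimination with
multiple characters. {\em Sankhy\=a} {\bf 9}, 343--366.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). {\em Order
Restricted Statistical Inference}. Wiley, New York.

Schneider, R. and Weil, W. (2008). {\em Stochastic and Integral
Geometry}. Springer, Berlin.

Sen, P. K. and Tsai, M.-T. (1999). Two-stage likelihood ratio and
union-intersection tests for one-sided alternatives multivariate mean
with nuisance dispersion matrix. {\em J. Multivariate Anal.} {\bf 68},
264--282.

Siegel, A. F. (1979). The noncentral chi-squared distribution with zero
degrees of freedom and testing for uniformity. {\em Biometrika} {\bf 66},
381--386.

Silvapulle, M. J. (1995). A Hotelling's $T^2$-type statistic for testing
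against one-sided hypotheses. {\em J. Multivariate Anal.} {\bf 55},
312--319.

Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. {\em Ann. Statist.} {\bf 9}, 1135--1151.

Takemura, A. and Kuriki, S. (1997). Weights of $\bar\chi^2$ distribution
for smooth or piecewise smooth cone alternatives. {\em Ann. Statist.}
{\bf 25}, 2368--2387.

Tang, D.-I. (1994). Uniformly more powerful tests in a one-sided
multivariate problem. {\em J. Amer. Statist. Assoc.} {\bf 89},
1006--1011.

Wang, Y. and McDermott, M. P. (1998). Conditional likelihood ratio test
for a nonnegative normal mean vector. {\em J. Amer. Statist. Assoc.} {\bf
93}, 380--386.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of
hypothesis testing over convex cones: generalized likelihood ratio tests
and minimax radii. {\em Ann. Statist.} {\bf 47}, 994--1024.

\endgroup
\end{document}
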